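# A Short Proof that the Set Covering Relaxation of the Vehicle Routing Problem with Time Windows is Asymptotically Tight

Claude

*Autonomous unpublished manuscript*

**Abstract**

Column generation methods for the Vehicle Routing Problem with Time Windows (VRPTW) depend on the strength of the linear programming relaxation of a *set covering problem*. Bramel and Simchi-Levi proved that, in a random model with a Lipschitz density of customer parameters, the fractional and integer optimal costs per customer have the same limit almost surely. We give a short proof of their theorem that uses no discretization and no rounding. It rests on a single lemma, which turns averaged marginal costs into a feasible solution of the dual program. The proof applies to independent customers drawn from any distribution on a bounded region, provided each customer can be served alone. Under the original assumptions, a separate short argument bounds the expected absolute gap for $n$ customers by $O(n^{7/8})$.

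In the Vehicle Routing Problem with Time Windows (VRPTW), vehicles of limited capacity leave a depot, collect loads from customers, and return. Every customer must be served within a prescribed interval of time, and the total distance driven is to be as small as possible. Following Balinski and Quandt (1964), one can write the problem as a set covering problem with a column for each feasible route. Algorithms such as that of Desrochers, Desrosiers and Solomon (1992) solve a linear relaxation of this problem by column generation, and they succeed because the resulting bound tends to be very strong.

Bramel and Simchi-Levi (1997a) explained this strength by showing that the gap is almost surely $o(n)$ for $n$ random customers. Their proof passes through four auxiliary routing problems to reach one with finitely many customer types, rounds a basic solution of that problem, and uses the smoothness of the distribution to control the errors. The existence of the limiting cost comes from a separate analysis, Bramel and Simchi-Levi (1996). The case without time windows is treated in Bramel and Simchi-Levi (1997b). We know of no later proof for the model with time windows.

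In this paper we work with the dual program instead. *We show that, for independent and identically distributed customers in a bounded region, one fixed price function gives an almost surely feasible dual solution for every $n$, and that the mean price equals the limiting optimal cost per customer.* The theorem, including the existence of the limits, then follows from the Strong Law of Large Numbers.

The ingredients have a history. Taking a weak limit of averaged increments is the device by which Kingman (1968) extracts an additive process from a subadditive one; see also del Junco (1977). What we add is that the symmetry of the routing cost, through the zero-one law of Hewitt and Savage (1955), makes each term of this process a function of one customer. The terms can therefore serve as dual variables. In cooperative game theory, Wooders and Zame (1987) proved the related result that averaged marginal contributions (the Shapley value) lie in the approximate core for a broad class of large games. Dual price functions are familiar in stochastic bin packing from Lueker (1983) and Rhee and Talagrand (1989). Hladký, Hu and Piguet (2021) develop a similar limiting duality for graph tilings, and use the regularity method to pass to finite graphs. None of these results is assumed here, apart from the zero-one law.

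Section 1 states the theorem, Section 2 illustrates the idea on a small example, and Section 3 contains the whole proof. Section 4, which the proof does not use, treats the rate of convergence and routes that revisit customers.

## 1 The Model and the Main Result

The depot is at the origin. Customer $i$ is described by $X_i=(Y_i,w_i,e_i,s_i,l_i)$, which lists its location, load, earliest starting time, service time and latest finishing time. This vector lies in

$$\mathcal X=\{y\in\mathbb R^2:\|y\|\le d_{\max}\}\times\{(w,e,s,l)\in[0,1]^4: e+s\le l\}.$$

Vehicles are unlimited in number, have capacity 1, travel at unit speed and may wait. A route is *feasible* if its total load is at most 1 and it can serve each of its customers $i$ within $[e_i,l_i]$. As in Bramel and Simchi-Levi (1997a), the trips from and to the depot may fall outside the working day $[0,1]$. Any customer can thus be served alone, at a cost of at most $D\equiv 2d_{\max}$.

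Consider the first $n$ customers. For each feasible route $r$, let $S_r$ be its set of customers and $c_r$ its length. The set covering problem is

$$\min\Big\{\sum_r c_ry_r\ \Big|\ \sum_{r:\,i\in S_r}y_r\ge1,\ \forall i=1,\dots,n,\quad y_r\in\{0,1\},\ \forall r\Big\}.$$

Denote its value by $Z_n^*$, and denote by $Z_n^{\rm LP}$ the value of its relaxation to $y\ge 0$.

**Theorem 1.1** *Let $X_1,X_2,\dots$ be independent with a common distribution $\nu$ on $\mathcal X$, and let $\beta\equiv\inf_{m\ge1}E[Z_m^*]/m$. Then*

$$\lim_{n\to\infty}\frac1nZ_n^{\rm LP}=\lim_{n\to\infty}\frac1nZ_n^*=\beta\quad\text{(a.s.)}.$$

Theorem 1.1 of Bramel and Simchi-Levi (1997a) is the case in which the location is independent of $(w,e,s,l)$ and the latter has a Lipschitz density. Neither assumption is needed here.

The relative gap also vanishes whenever $E[w_1\|Y_1\|]>0$. Indeed, every route satisfies $c_r\ge 2\max_{i\in S_r}\|Y_i\|\ge\sum_{i\in S_r}2w_i\|Y_i\|$, so $\beta\ge 2E[w_1\|Y_1\|]>0$.

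## 2 Motivation

A lower bound on $Z_n^{\rm LP}$ is obtained by giving the customers nonnegative prices such that no route collects more than its length. A natural price for a customer is its marginal cost, that is, the saving that results from removing it.

Suppose that all customers are at one point at distance $d$ from the depot, with load $1/2$, no service time and window $[0,1]$. Then $Z_n^*=2d\lceil n/2\rceil$, so the marginal cost is $2d$ when $n$ is odd and $0$ when $n$ is even. The first price is too high, since a route with two customers would collect $4d$. The second gives no information. Their average, $d$, is exactly right.

The same remedy works in general. Marginal costs telescope, so the prices of a group of customers add up to at most the cost of serving that group. The only obstacle is that a marginal cost depends on the other customers. It does so symmetrically, however, and in the limit a symmetric function of independent, identically distributed variables is constant.

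## 3 Proof of Theorem 1.1

Besides the Strong Law of Large Numbers, we use two textbook facts.

* *Weak compactness.* Every bounded sequence in $L^2$ has a weakly convergent subsequence. Weak limits preserve expectations and almost sure inequalities, as one sees by testing against indicator functions. They also commute with composition by a measure preserving map, which is a linear isometry of $L^2$.
* *The Hewitt–Savage zero-one law.* If a measurable function of an i.i.d. sequence is almost surely unchanged by each exchange of two terms of the sequence, then it is almost surely constant.

For a finite set $S$ of customers, let $Z(S)$ be the optimal cost of serving these customers alone, with $Z(\emptyset)=0$. Write $Z[i,n]$ for $Z(\{i,\dots,n\})$, which is $0$ when $n<i$. Thus $Z_n^*=Z[1,n]$. Solutions for two sets can be combined, and by the triangle inequality a route remains feasible and gets no longer when a customer is skipped. Hence

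$$0\le Z(S\cup T)-Z(T)\le Z(S)\le D|S|.\tag{1}$$

Moreover, $Z(S)$ is a symmetric function of $(X_i)_{i\in S}$, and it is the same function for all sets of a given size. It is Borel, being a minimum over finitely many routing plans, each with a continuous length and a closed feasibility condition. We need nothing else about routing.

### Construction of the Prices

**Lemma 3.1** *There is a Borel function $p:\mathcal X\to[0,D]$ with $E[p(X_1)]\ge\beta$ such that, almost surely,*

$$\sum_{i\in S}p(X_i)\le Z(S)\quad\text{for all finite sets }S.\tag{2}$$

**Proof.** Regard all random variables as functions of the sequence $(X_1,X_2,\dots)$, and let $\theta$ be the shift that deletes its first term. Define the averaged marginal cost of customer 1 by

$$G_t\equiv\frac1t\sum_{n=1}^t\big(Z[1,n]-Z[2,n]\big).$$

By (1), every summand lies in $[0,D]$. Since $E\,Z[2,n]=E\,Z[1,n-1]$, the expectations telescope to $E[G_t]=E[Z_t^*]/t\ge\beta$. Let $G$ be a weak limit of $G_t$ in $L^2$ along a subsequence $t\to\infty$. We may take $0\le G\le D$, and we have $E[G]\ge\beta$.

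We first show that $G$ depends only on $X_1$. Exchanging $X_i$ and $X_j$, where $2\le i<j$, leaves the summands with $n\ge j$ unchanged. It therefore changes $G_t$ by at most $jD/t$, and so leaves $G$ almost surely unchanged. There are countably many such exchanges. By Fubini's theorem, the zero-one law thus applies to $G(x,X_2,X_3,\dots)$ for $\nu$-almost every $x$. Consequently

$$G=p(X_1)\ \text{ a.s.},\qquad\text{where } p(x)\equiv E[G(x,X_2,X_3,\dots)].$$

Next we prove (2) for $S=\{1,\dots,k\}$. For $1\le i\le k$,

$$G_t\circ\theta^{i-1}=\frac1t\sum_{n=i}^{t+i-1}\big(Z[i,n]-Z[i+1,n]\big)\le\frac1t\sum_{n=1}^{t}\big(Z[i,n]-Z[i+1,n]\big)+\frac{kD}t,$$

because the terms with $n<i$ vanish and fewer than $k$ terms have $n>t$. Summing over $i$ and using (1),

$$\sum_{i=1}^kG_t\circ\theta^{i-1}\le\frac1t\sum_{n=1}^t\big(Z[1,n]-Z[k+1,n]\big)+\frac{k^2D}t\le Z[1,k]+\frac{k^2D}t.$$

Along the subsequence, $G_t\circ\theta^{i-1}$ converges weakly to $G\circ\theta^{i-1}=p(X_i)$. Hence $\sum_{i=1}^kp(X_i)\le Z[1,k]$ almost surely.

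Any other $k$ customers have the same joint distribution as the first $k$, so the inequality in (2) holds almost surely for each finite $S$. There are only countably many such sets. ∎

### Comparison of the Two Programs

Let $y$ be any feasible solution of the relaxation with $n$ customers. On the event (2), we have $c_r\ge Z(S_r)\ge\sum_{i\in S_r}p(X_i)$ for every route $r$. Since $p\ge0$,

$$\sum_rc_ry_r\ \ge\ \sum_{i=1}^np(X_i)\sum_{r:\,i\in S_r}y_r\ \ge\ \sum_{i=1}^np(X_i).$$

The Strong Law now gives

$$\liminf_{n\to\infty}\frac1nZ_n^{\rm LP}\ge E[p(X_1)]\ge\beta\quad\text{(a.s.)}.$$

For the other direction, fix $m$ and serve the customers in consecutive blocks of size $m$. By (1),

$$Z_n^*\le\sum_{j=1}^{\lfloor n/m\rfloor}Z[(j-1)m+1,\,jm]+mD.$$

The block costs are independent and distributed like $Z_m^*$, so the Strong Law gives $\limsup_n Z_n^*/n\le E[Z_m^*]/m$ almost surely. Taking the infimum over $m$,

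$$\limsup_{n\to\infty}\frac1nZ_n^*\le\beta\quad\text{(a.s.)}.$$

Since $Z_n^{\rm LP}\le Z_n^*$, the proof of Theorem 1.1 is complete. ∎

## 4 The Rate of Convergence and Repeated Visits

Bramel and Simchi-Levi (1997a) add two remarks to their theorem. The first is that the expected gap is $O(n^{8/9})$. The second is that the conclusion survives when routes may visit a customer more than once, as they often do in column generation codes; see You (2026) for a recent study of such relaxations. The proof in Section 3 yields neither remark. We recover both, with a better exponent, by condensing their discretization and rounding argument into one step.

Allow a feasible route to revisit customers, with each visit using the customer's load and service time. Let $Z_n^{\rm R}$ be the value of the linear program in which each route covers a customer as many times as it visits that customer. Clearly $Z_n^{\rm R}\le Z_n^{\rm LP}\le Z_n^*$.

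**Proposition 4.1** *In the setting of Theorem 1.1, suppose that $Y_1$ is independent of $(w_1,e_1,s_1,l_1)$, and that the latter has a density $\phi$ that is Lipschitz on $[0,1]^4$ and zero elsewhere. Then $E[Z_n^*-Z_n^{\rm R}]=O(n^{7/8})$, and $(Z_n^*-Z_n^{\rm R})/n\to0$ almost surely.*

**Proof.** Loads are almost surely positive, so there are finitely many routes. Fix $0<\epsilon\le1$. Partition $\mathbb R^2$ into half-open grid squares of diameter $\epsilon$, and $\mathbb R^4$ into half-open grid cubes of side $\epsilon$. A *cell* is the product of a square and a cube, and $n_A$ denotes the number of the first $n$ customers in cell $A$. Below, $A$ ranges over the $W=O(\epsilon^{-6})$ cells of positive probability. Let $A'$ be the cell obtained from $A$ by translating its cube by $v=(\epsilon,\epsilon,3\epsilon,-\epsilon)$.

If customer $i$ lies in $A$ and customer $h$ lies in $A'$, then

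$$\|Y_i-Y_h\|\le\epsilon,\qquad w_i\le w_h,\qquad e_i\le e_h,\qquad s_i+2\epsilon\le s_h,\qquad l_i\ge l_h.$$

In the time set aside for serving $h$, a vehicle can therefore drive to $i$, serve it within its window, and drive back. Thus any visit to $h$ can be replaced by a visit to $i$, at an extra cost of at most $2\epsilon$ and without affecting the other visits.

Add up the covering constraints of the customers in each $A'$, and discard all remaining constraints. The resulting linear program has $W$ constraints and value at most $Z_n^{\rm R}$, so it has an optimal solution with at most $W$ positive variables. Round these up. All service takes place during $[0,1]$, so no route is longer than $1+D$. We obtain a list of routes of total length at most $Z_n^{\rm R}+(1+D)W$ that makes at least $n_{A'}$ visits to each $A'$.

For each $A$, replace $\min(n_A,n_{A'})$ of these visits by visits to distinct customers in $A$. Skip all other visits, and serve the leftover customers individually. This shows that

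$$Z_n^*-Z_n^{\rm R}\le(1+D)W+2\epsilon n+D\sum_A|n_A-n_{A'}|.\tag{3}$$

By the independence of location and parameters,

$$\sum_A|\nu(A)-\nu(A')|\le\int_{\mathbb R^4}|\phi(u)-\phi(u+v)|\,du=O(\epsilon).$$

Here the integrand is $O(\epsilon)$ when both points lie in $[0,1]^4$, and it is bounded on the set of volume $O(\epsilon)$ where only one does. Dividing (3) by $n$ and applying the Strong Law, we get $\limsup_n(Z_n^*-Z_n^{\rm R})/n=O(\epsilon)$ almost surely. Letting $\epsilon\to0$ along a sequence proves the second claim.

Finally, $E|n_A-n\nu(A)|\le\sqrt{n\nu(A)}$. By the Cauchy–Schwarz inequality these terms sum to at most $\sqrt{nW}$, and the same holds for the cells $A'$. Hence (3) gives

$$E[Z_n^*-Z_n^{\rm R}]=O\big(\epsilon^{-6}+\epsilon n+\epsilon^{-3}\sqrt n\big),$$

and the choice $\epsilon=n^{-1/8}$ proves the first claim. ∎

Unlike Theorem 1.1, this proposition fails for general distributions. Take nonatomic locations with $w_i=e_i=l_i=1/2$ and $s_i=0$. Almost surely no two customers can share a route, yet a route may visit one customer twice in succession. Therefore $Z_n^{\rm R}=Z_n^*/2$.
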